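# The spark of geometric structure dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider images obtained by superposing translated, rotated and scaled copies of a few structures, each made of $r$ geometric atoms. We ask how many copies are needed before two different superpositions give the same image. Coherence arguments exclude such an ambiguity only up to about $r/2$ copies, and with translations alone, two structures always produce one with $r$ copies. We show that under similitudes the answer is doubly exponential in $r$. For anisotropic Gaussian atoms, the copies of every structure are linearly dependent, and for almost every structure the shortest dependence has $2^{2^{2r+O(\log r)}}$ terms. For asymmetric atoms and at least two structures, it has $2^{2^{4r+O(\log r)}}$ terms. We also determine when the copies stop being stably identifiable from the coefficients of the atoms. This happens much earlier, at $2^{\Theta(r)}$ and $2^{\Theta(r^2)}$ copies respectively.

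## 1 Introduction

Fawzi [1] models an object by a *semantic structure*: a small set of weighted atoms, considered up to a global similitude of the plane. An image is then a superposition of transformed copies of a few structures, and recognition consists in finding these copies. Different copies inevitably share atoms, and [1] identifies this overlap as the obstacle to recovery guarantees.

Overlap raises a question that comes before the choice of an algorithm. Shared atoms can cancel. Can a finite collection of copies cancel completely, and if so, how large must it be? This size is the spark of the dictionary of all copies. It determines how many objects an image can contain while having a single interpretation.

Our first contribution determines the double logarithm of this spark up to an additive $O(\log r)$. The upper bound holds for all structures. The lower bound holds for almost all structures, whatever their nonzero coefficients. Our second contribution determines the scale at which copies can nearly cancel. Both answers depend on whether the atoms are invariant under a half-turn.

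Section 2 reviews earlier work. Section 3 represents superpositions by a bipartite graph, and section 4 states the two problems. Exact cancellation is treated in section 5 and approximate cancellation in section 6. We conclude in section 7. The more technical proofs are in the appendices. Throughout, $\log$ is in base 2.

## 2 A short tour of uniqueness results

### 2.1 Spark and coherence

The spark of a dictionary is the size of its smallest linearly dependent subfamily. All representations with at most $L$ terms are unique exactly when $2L$ is less than the spark [2]. The standard lower bound is $1+1/\mu$, where $\mu$ is the coherence, and greedy pursuit succeeds when $2L<1+1/\mu$ [3]. Theorem 4 and Proposition 4 of [1] apply this to structures. As soon as two copies share an atom, the resulting condition requires $L<(r+1)/2$.

### 2.2 Relations in group rings

Tamari [4] showed by a dimension count that, in the group ring of an amenable group, the equation $x_1f_1=x_2f_2$ always has a nonzero solution. For group rings without zero divisors, this *Ore condition* characterizes amenability [5]. The similitude group is solvable, so the mere existence of a relation between two structures follows from Tamari's argument. Linear dependence of affine translates is also studied in [6].

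Less is known about the size of relations. Guba [7] bounds the degree of solutions for some equations over Thompson's group. Generic similitudes generate a free metabelian group [8], whose isoperimetry has been studied for a fixed number of generators [9]. Here the number of generators grows, and we are not aware of an earlier estimate of the shortest relation.

### 2.3 Short kernel vectors of polynomial matrices

Cofactors provide short codewords in quasi-cyclic codes [10, 11], and our upper bound uses this construction. For a *full* matrix of indeterminates with $J$ rows, its $(J+1)!$ terms are optimal. Kasai [12] derives this from a theorem of Draisma, Kahle and Wiersig [13]. Our matrix is sparse, with $r$ entries per column, and we need a lower bound far beyond $(r+1)!$. We obtain it from the expansion of the underlying graph.

### 2.4 Two limiting examples

Suppose that atoms and copies are generated by translations only. Place a copy of one structure at each atom of a second, with that atom's coefficient as amplitude. Exchanging the two structures gives the same image, because convolution is commutative. The spark is thus at most $2r$.

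Suppose instead that the parameters of the structures freely generate a free group, as generic affine maps of the plane do, and that the atoms are linearly independent. The incidence graph of copies and atoms is then a forest. Every finite nonempty collection of copies covers some atom exactly once, so the spark is infinite.

Similitudes lie between these two cases.

## 3 Representation of superposed structures

### 3.1 Geometric dictionaries

We identify the plane with $\mathbb C$. A similitude is a pair $g=(b,a)\in\mathbb C\times\mathbb C^*$, where $b$ is the translation and $a$ combines scale and rotation. The composition rule and the atoms generated by a mother function $\phi$ are
$$(b,a)\circ(b',a')=(b+ab',aa'),\qquad \phi_g(\xi)=|a|^{-1}\phi\big((\xi-b)/a\big).$$
Let $Z_1=\{1\}$ and $Z_2=\{1,-1\}$. We write $[a]$ for the class of $a$ in $\mathbb C^*/Z_m$.

**Definition 1.** The function $\phi$ has *type* $m\in\{1,2\}$ if $\phi(\zeta\xi)=\phi(\xi)$ for $\zeta\in Z_m$, and the atoms, indexed by the pairs $(b,[a])$, are linearly independent.

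The Gaussian dictionary of [1] fits this definition.

**Proposition 1.** *A centered anisotropic Gaussian has type 2. Its product with $1+\operatorname{Re}\xi$ has type 1.*

*Proof.* Exponentials of real polynomials, no two of which differ by a constant, are linearly independent over the polynomials. Indeed, along a generic line, one term of any nontrivial combination dominates at infinity. The exponent of a Gaussian atom, up to a constant, determines $b$ and, by anisotropy, $\pm a$. This proves the first claim. For the second, the two atoms with a given exponent have the independent prefactors $1\pm\operatorname{Re}((\xi-b)/a)$. ∎

From now on, $\phi$ has type $m$.

### 3.2 Structures and copies

We fix $R$ structures of $r\ge2$ atoms each. Structure $p$ has parameters $\gamma_{p,i}=(b_{p,i},a_{p,i})$ and nonzero real coefficients $c_{p,i}$. Its *copy* under $g$ is
$$\psi_{p,g}=\sum_{i=1}^r c_{p,i}\,\phi_{g\circ\gamma_{p,i}}.$$
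Let $\mathcal D'$ be the family of all copies, indexed by $(p,g)$. Up to normalization, it is the dictionary of [1, section 5.6], without discretization of the group.

### 3.3 The structure graph

Forgetting positions gives a bipartite graph.

- Its *columns* are the pairs $v=(p,a)$ with $a\in\mathbb C^*$.
- Its *rows* are the classes $u\in\mathbb C^*/Z_m$.
- For each $i$, an edge $e$ joins the column $v(e)=(p,a)$ to the row $[aa_{p,i}]$. It has *label* $(p,i)$, *weight* $c_e=c_{p,i}$ and *shift* $\beta_e=ab_{p,i}$.

We write $\mathcal N(A)$ for the set of rows adjacent to a set $A$ of columns.

A copy is now a pair $(v,b)$ and an atom is a pair $(u,y)$, with $b,y\in\mathbb C$. Let $x$ be a finitely supported vector of real amplitudes on the copies. In the corresponding image, the atom $(u,y)$ has coefficient
$$Mx(u,y)=\sum_{e\text{ at }u}c_e\,x\big(v(e),\,y-\beta_e\big).\tag{1}$$
We say that $x$ *satisfies row* $u$ if $Mx(u,\cdot)=0$. By Definition 1, the image vanishes exactly when $Mx=0$.

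Equivalently, consider the ring of finite real combinations of symbols $t^b$, $b\in\mathbb C$, with $t^bt^{b'}=t^{b+b'}$. It is a commutative integral domain, since $(\mathbb C,+)$ is torsion-free. Put $X_v=\sum_b x(v,b)t^b$. Then $M$ acts on $X$ as the matrix with entries $\sum c_et^{\beta_e}$, the sum being over the edges from $v$ to $u$.

### 3.4 Generic structures

**Definition 2.** The structures are *generic* if the $2Rr$ complex numbers $a_{p,i},b_{p,i}$ are algebraically independent over $\mathbb Q$.

Almost all structures are generic. No condition is placed on the coefficients.

Let $H\subset\mathbb C^*$ be generated by $Z_m$ and the $a_{p,i}$. The cosets $a_0H$ split the graph into *sectors* with no edges between them. For generic structures, every element of $a_0H$ is uniquely $a_0\zeta a^z$, where $\zeta\in Z_m$, $z\in\mathbb Z^{Rr}$ and $a^z=\prod a_{p,i}^{z_{p,i}}$.

In a sector, the rows are thus the points of $\mathbb Z^{Rr}$ and the columns are the triples $(p,\zeta,z)$. Column $(p,\zeta,z)$ is joined to the rows $z+\varepsilon_{p,i}$, where $\varepsilon_{p,i}$ is a unit vector. The shifts are $\zeta a_0a^zb_{p,i}$.

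When $m=2$, changing the sign of $\zeta$ turns an edge $e$ into a *twin* with the same row and the opposite shift. Apart from these pairs, the shifts of a sector are linearly independent over $\mathbb Q$. For each edge $e$, we can therefore fix a $\mathbb Q$-linear map $\lambda_e:\mathbb C\to\mathbb Q$ such that, for the edges $f$ of the sector,
$$\lambda_e(\beta_f)=\begin{cases}1&\text{if }f=e,\\-1&\text{if }f\text{ is the twin of }e,\\0&\text{otherwise.}\end{cases}\tag{2}$$
The *levels* of $x$ along $e$ are its nonzero restrictions to the sets $\{(v,b):\lambda_e(b)=s\}$. The *top level* is the one with the largest $s$.

**Proposition 2.** *Let $x\neq0$ be supported in one sector, and let $e$ be an edge of that sector joining column $v$ to row $u$.*

1. *If $x$ satisfies a row $u'\ne u$, so does each of its levels along $e$.*
2. *If $x$ satisfies row $u$, its top level along $e$ vanishes on column $v$.*

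*Proof.* For a row $u'\neq u$ of the sector, all the copies appearing in $Mx(u',y)$ have level $\lambda_e(y)$, by (2). This gives the first point.

Let $s$ be the top value and let $\lambda_e(b)=s$. Every copy other than $(v,b)$ appearing in $Mx(u,b+\beta_e)$ has level at least $s+1$. Hence $0=Mx(u,b+\beta_e)=c_e\,x(v,b)$. ∎

## 4 Problem formulation

Let $\|x\|_0$ be the number of nonzero amplitudes. The *exact cancellation problem* is to estimate
$$\operatorname{spark}(\mathcal D')=\min\{\|x\|_0:\ x\neq0,\ Mx=0\}.$$
For the *approximate cancellation problem*, we take $c_{p,i}=\pm1$ and estimate
$$\alpha(L)=\inf\Big\{\frac{\|Mx\|_1}{r\|x\|_1}:\ 1\le\|x\|_0\le L\Big\}.$$
This is the fraction of the coefficient mass that is guaranteed to survive when $L$ copies are superposed.

One case is immediate. If $m=R=1$ and the structure is generic, the spark is infinite. Indeed, restrict a relation to a sector where it is nonzero. The edges labeled $(1,1)$ join its columns to distinct rows. Taking top levels along these edges in turn gives, by Proposition 2, a nonzero vector vanishing on every column, which is absurd.

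We thus assume $mR\ge2$ in the sequel.

## 5 Exact cancellation

### 5.1 Intuition

Take Gaussian atoms and one structure with parameters $(0,1)$ and $(\beta,a)$ and unit coefficients. Put $\sigma=t^\beta$ and $\tau=t^{a\beta}$. On the columns $1,-1,a,-a$ and the rows $[1],[a],[a^2]$, we have
$$\begin{pmatrix}1&1&0&0\\ \sigma&\sigma^{-1}&1&1\\0&0&\tau&\tau^{-1}\end{pmatrix}
\begin{pmatrix}\tau-\tau^{-1}\\ \tau^{-1}-\tau\\ \tau^{-1}(\sigma-\sigma^{-1})\\ \tau(\sigma^{-1}-\sigma)\end{pmatrix}=0 .$$
Eight copies of this two-atom structure therefore cancel exactly. The relation exists because four columns meet only three rows, and its length is the number of terms in the cofactors.

In general, exponentially many columns are needed before they outnumber their rows, and the cofactors are then exponentially longer again. The main difficulty is to show that no other relation is much shorter.

### 5.2 Main result

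**Theorem 1 (Spark of the structure dictionary).** *Let $r\geq2$, $mR\ge2$ and $W=\binom{2r}{r}^{2/m}$. There is an absolute constant $c>0$ such that:*

1. *for all structures, $\operatorname{spark}(\mathcal D')\le r^{W}$;*
2. *for generic structures, $\operatorname{spark}(\mathcal D')\ge 2^{cW/r}$.*

*In particular, for generic structures,*
$$\log\log\operatorname{spark}(\mathcal D')=\frac{4r}{m}+O(\log r),$$
*uniformly in $R$ and in the coefficients.*

For Gaussian atoms, the copies of a single structure are already dependent. For asymmetric atoms and two generic structures, the copies of each are independent by section 4. A relation is then a nonzero image that can be drawn entirely with either structure. In both cases, adding further generic structures does not change the estimate.

The theorem also gives a quantitative Ore condition.

**Corollary 1.** *Let $G$ be the free metabelian group on $2r$ generators $\gamma_{p,i}$, $p=1,2$, and let $f_p=\sum_i c_{p,i}\gamma_{p,i}$. The nonzero solutions of $x_1f_1=x_2f_2$ in $\mathbb R[G]$ have smallest total support $2^{2^{4r+O(\log r)}}$.*

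*Proof.* By Magnus' embedding [8], generic similitudes are free metabelian generators. For $m=1$, equation (1) reads $Mx=x_1f_1+x_2f_2$ in the group ring of the similitude group. A shortest relation lies in one left coset of $G$ and can be translated into $G$. ∎

### 5.3 Upper bound

**Step 1: more columns than rows.** Let $\Delta^p_k\subset\mathbb Z^{Rr}$ be the set of nonnegative vectors of sum $k$ supported on the coordinates of structure $p$. Then
$$|\Delta_r^p|=\tfrac12\tbinom{2r}r,\qquad |\Delta^p_{r-1}|=\tfrac r{2r-1}|\Delta_r^p|.$$
If $m=2$, take $U=\Delta^1_r$ and $B_1=\Delta^1_{r-1}$. If $m=1$, take
$$U=\Delta^1_r+\Delta^2_r,\qquad B_1=\Delta^1_{r-1}+\Delta^2_r,\qquad B_2=\Delta^1_r+\Delta^2_{r-1}.$$
The other $B_p$ are empty. In both cases, $B_p+\varepsilon_{p,i}\subset U$, $m\sum_p|B_p|>|U|$ and $|U|\le W/2$.

The structures are arbitrary here, so the map $z\mapsto[a^z]$ need not be injective. For $s\ge1$, let $U^s$ and $B_p^s$ be the sets of classes with at least $s$ preimages in $U$ and in $B_p$. Then $B_p^s\,[a_{p,i}]\subset U^s$. Moreover, $\sum_s|U^s|=|U|$ and $\sum_s|B_p^s|=|B_p|$. Hence $m\sum_p|B^s_p|>|U^s|$ for some $s$.

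Each class of $B_p^s$ gives $m$ columns. We obtain a set $A$ of columns with $|\mathcal N(A)|<|A|$ and $|\mathcal N(A)|\le W/2$.

**Step 2: cofactors.** The columns of $A$ are dependent over the fraction field of the ring of section 3.3. Choose a minimal dependent subset. It has $k+1$ columns and rank $k\le W/2$. Choose $k$ independent rows of this submatrix. Their signed maximal minors form a nonzero vector $X$ annihilated by these rows, and hence by all rows. (If $k=0$, take $X=1$.)

Each column contains at most $r$ monomials, so each minor has at most $r^k$ terms. Thus $\|x\|_0\le(k+1)r^k\le r^{2k}\le r^W$. ∎

### 5.4 Lower bound

The structures are now generic. A shortest relation lies in one sector, which we fix. We first show that sets of columns expand until their size is of order $W$. Let $d=r-1$ and
$$\kappa=\inf_{k\in[1,\infty)}\Big(1+\frac dk\Big)\log\binom{d+k}{d}.\tag{3}$$

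**Proposition 3 (Expansion).** *Every finite nonempty set $A$ of columns satisfies*
$$\kappa|A|\le m\,|\mathcal N(A)|\log|\mathcal N(A)|.$$
*Moreover, $4r-\log r-C\le\kappa\le4d$ for an absolute constant $C$.*

The proof is in Appendix A.

The next proposition turns weak expansion into an exponential bound. We repeatedly discard half of the terms of a relation, at the price of giving up one row. After each such step, we eliminate the columns that have stopped expanding. Restoring expansion by removing a maximal non-expanding set is an idea from proof complexity [14].

**Proposition 4 (Halving).** *Let $n\geq1$ be an integer. Suppose that $|\mathcal N(A)|\ge(1+1/r)|A|$ for every set $A$ of at most $n$ columns. Then every nonzero $x$ in the sector with $Mx=0$ satisfies $\|x\|_0\ge2^{n/r}$.*

*Proof.* For $j=0,\dots,\lceil n/r\rceil$, we construct nonzero vectors $x_j$ with $x_0=x$ and $\|x_{j+1}\|_0\le\frac12\|x_j\|_0$. This proves the claim. Along with $x_j$, we construct a set $J_j$ of rows and a set $T_j$ of at most $n$ columns such that:

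- (a) $x_j$ vanishes on the columns of $T_j$ and satisfies every row outside $J_j$;
- (b) $\mathcal N(T_j)\subset J_j$ and $|J_j|=|T_j|+j$;
- (c) every nonempty $A$ disjoint from $T_j$ with $|A|+|T_j|\le n$ satisfies $|\mathcal N(A)\setminus J_j|\ge|A|+1$.

We start with $J_0=T_0=\emptyset$. Suppose that stage $j<n/r$ has been reached.

**Step 1: discard half of the terms.** By (b) and the expansion hypothesis, $(1+1/r)|T_j|\le|T_j|+j$. Hence $|T_j|\le rj\le n-1$.

Choose a column $v$ on which $x_j$ is nonzero. By (a), $v\notin T_j$. By (c), some edge $e$ joins $v$ to a row $u\notin J_j$. The top level of $x_j$ along $e$ vanishes on $v$, so $x_j$ has at least two levels. Let $x'$ be one with the fewest terms. Then $\|x'\|_0\le\frac12\|x_j\|_0$, and $x'$ satisfies every row outside $J'=J_j\cup\{u\}$.

**Step 2: restore expansion.** Consider the sets $A$ disjoint from $T_j$ such that
$$|A|+|T_j|\le n,\qquad|\mathcal N(A)\setminus J'|\le|A|.$$
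The empty set is one of them. Let $A^*$ be one of largest size. By (c), every $B\subset A^*$ satisfies $|\mathcal N(B)\setminus J'|\ge|B|$. Hall's theorem thus gives a perfect matching between $A^*$ and $\mathcal N(A^*)\setminus J'$.

Starting from $x'$, take the top level along each edge of this matching in turn, and call the result $x_{j+1}$. The matched rows are distinct, so each is still satisfied when its turn comes. By Proposition 2, $x_{j+1}$ is a nonzero restriction of $x'$ that vanishes on $A^*$.

Set $T_{j+1}=T_j\cup A^*$ and $J_{j+1}=J'\cup\mathcal N(A^*)$. Then (a) and (b) hold. If a set $A$ violated (c), we would have $|A\cup A^*|+|T_j|\le n$ and
$$|\mathcal N(A\cup A^*)\setminus J'|=|\mathcal N(A)\setminus J_{j+1}|+|A^*|\le|A\cup A^*|.$$
This contradicts the choice of $A^*$. ∎

*Proof of Theorem 1, point 2.* Suppose that a finite set $A$ has $|\mathcal N(A)|<(1+1/r)|A|$. Proposition 3 gives $\log|\mathcal N(A)|>\kappa r/(m(r+1))$. Therefore
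$$|A|>n:=\Big\lfloor\frac r{r+1}\,2^{\kappa r/(m(r+1))}\Big\rfloor .$$
By Proposition 4, or trivially if $n=0$,
$$\operatorname{spark}(\mathcal D')\ge2^{n/r}.\tag{4}$$
We have $\kappa r/(r+1)\ge\kappa-4$ and $W\le(16^r/r)^{1/m}$. Hence $n\ge c'W-1$ for an absolute $c'>0$. Since the spark is also at least 2, its logarithm is at least $c'W/(2r)$.

The final estimate of the theorem follows from $\log W=4r/m+O(\log r)$. ∎

As an illustration, the handwritten digits of [1] use $r=15$ Gaussian atoms. Numerically, (3) gives $\kappa\approx50.2$. For generic structures of this size, (4) then exceeds $2^{700000}$, whereas the coherence condition covers at most 7 copies.

### 5.5 Scope of the result

- Theorem 1 concerns uniqueness. It does not assert that a greedy algorithm finds the representation.
- For images with finitely many pixels, the atoms form a dictionary $D$ of finite spark. A relation among $L$ copies with $rL<\operatorname{spark}(D)$ still forces $Mx=0$. The lower bound becomes $\min\{\operatorname{spark}(D)/r,\ 2^{cW/r}\}$.
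- Some genericity is needed for the lower bound. If all $a_{p,i}=1$ and $R\geq2$, the relation of section 2.4 has at most $2r$ terms.

## 6 Approximate cancellation

### 6.1 Intuition

Scalings and rotations commute, so a short relation exists if positions are ignored. We can spread each copy of this relation over a large grid of positions that is nearly invariant under the relevant shifts. Everything then cancels except at the boundary of the grid.

The grid needs $r$ directions when $m=2$, and of order $r^2$ directions when $m=1$. We show that these orders cannot be improved.

### 6.2 Stability threshold

**Theorem 2.** *Let $r\ge2$, $mR\ge2$ and $c_{p,i}=\pm1$.*

1. *For generic structures and every $L\geq1$,*
$$\alpha(L)\ge1-\frac{\log L}r\quad(m=2),\qquad\alpha(L)\ge1-\frac{4\sqrt{\log L}+2}r\quad(m=1).$$
2. *For all structures and every integer $q\ge2$,*
$$\alpha(2q^r)\le\frac1q\quad(m=2),\qquad\alpha\big(2rq^{2r^2}\big)\le\frac2q\quad(m=1).$$

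*Hence, for generic structures, the largest $L$ with $\alpha(L)\ge\frac12$ is $2^{\Theta(r^{2/m})}$ as $r\to\infty$.*

The proof is in Appendix B.

### 6.3 Discussion

Suppose that we observe the atom coefficients $Mx+\eta$, where $\|x\|_0\le L$ and $\eta$ accounts for occlusion and clutter. Let $\hat x$ use at most $L$ copies and fit the observation at least as well as $x$ in the $\ell_1$ norm. Then $\|M(\hat x-x)\|_1\le2\|\eta\|_1$, so
$$\|\hat x-x\|_1\le\frac{2\|\eta\|_1}{r\,\alpha(2L)}.$$
Below the threshold of Theorem 2, the errors are thus divided by a factor proportional to $r$. Between this threshold and the spark lies a long range in which representations are unique but increasingly ill-conditioned.

## 7 Conclusion and future work

Pairwise overlap greatly underestimates how many transformed structures can be told apart. For generic structures under similitudes, identification from the atom coefficients is stable for exponentially many copies and unique for doubly exponentially many. Our upper bounds show that no choice of structures does essentially better.

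Several questions remain. The bounds on $\log\operatorname{spark}(\mathcal D')$ differ by a factor of order $r\log r$, and we do not know whether cofactor relations are exactly the shortest. It would be useful to construct structures on coarse grids of scales and angles that approach the generic behavior. Finally, the last bound of section 6.3 starts from the atom coefficients. A version starting from noisy pixels would need a separation condition on the atoms.

## A Proof of Proposition 3

We use two classical results. Let $B$ be a nonempty set of monomials of equal degree in $d+1$ variables. Write $|B|=\sum_{i=i_0}^d\binom{n_i}i$ with $n_d>\dots>n_{i_0}\ge i_0\ge1$.

- Macaulay's theorem, in the form [15, inequality (1)], states that multiplying $B$ by the variables gives at least $\sum_i\binom{n_i+1}i=|B|+\sum_i\binom{n_i}{i-1}$ monomials. The last sum is the size of the shadow of the first $|B|$ sets of size $d$ in colexicographic order.
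- Lovász's form of the Kruskal–Katona theorem [16, Problem 13.31] states that a family of $\binom yd$ sets of size $d$, with $y\ge d$ real, has a shadow of size at least $\binom y{d-1}$.

Together, they show that $|B|=\binom yd$ yields at least $\binom{y+1}d$ products.

**Step 1: one structure.** Let $V\subset\mathbb Z^r$ be finite and nonempty, with constant coordinate sum. Suppose that $B+\varepsilon_i\subset V$ for all $i$. We claim that
$$\kappa|B|\le|V|\log|V|.\tag{5}$$
We may assume that $B\neq\emptyset$ and, after a translation, that its vectors are nonnegative. Write $|B|=\binom yd$ and $|V|=\binom{d+k}d$ with real $y\ge d$ and $k\geq0$. By the above, $d+k\ge y+1$. Thus $k\ge1$ and
$$|B|\le\binom{d+k-1}d=\frac k{d+k}|V|.$$
Definition (3) now gives (5).

**Step 2: several structures.** Let $U=\mathcal N(A)$ and $B_p=\{z:z+\varepsilon_{p,i}\in U\text{ for all }i\}$. Then $|A|\le m\sum_p|B_p|$.

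Let $Y=(Y_1,\dots,Y_R)$ be uniform on $U$, where $Y_p$ collects the coordinates of structure $p$. Let $\mathsf H$ denote entropy. For fixed $p$, partition $U$ into fibers $V$ by fixing the other coordinates and the sum of the coordinates of structure $p$. For $z\in B_p$, all the points $z+\varepsilon_{p,i}$ lie in one fiber. Summing (5) over the fibers gives
$$\kappa\frac{|B_p|}{|U|}\le\sum_V\frac{|V|}{|U|}\log|V|=\mathsf H(Y_p\mid\text{fiber of }Y)\le \mathsf H(Y_p\mid Y_1,\dots,Y_{p-1}).$$
By the chain rule, the right-hand sides sum to $\log|U|$. This proves the first assertion.

**Step 3: the value of $\kappa$.** Taking $k=d$ in (3) gives $\kappa\le4d$. For the lower bound, fix $k\ge1$ and put
$$\theta=\frac k{d+k},\qquad \Lambda=\log\binom{d+k}d=\sum_{j=1}^d\log\Big(1+\frac kj\Big).$$
We must bound $\Lambda/\theta$ from below.

If $\theta\le1/32$, then
$$\Lambda\ln2\ge\sum_{j=1}^d\frac k{j+k}\ge k\ln\frac{d+k+1}{k+1}\ge k\ln\frac1{2\theta}.$$
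Hence $\Lambda\ge4k\ge4d\theta$.

Now let $\theta>1/32$, and let $h$ be the binary entropy function. We have $\int_0^d\log(1+k/s)\,ds=(d+k)h(\theta)$. For $0<s\le j$, we also have $(1+k/s)/(1+k/j)\le j/s$. Therefore
$$(d+k)h(\theta)-\Lambda\le\sum_{j=1}^d\int_{j-1}^j\log\frac js\,ds=\log\frac{d!\exp(d)}{d^d}\le\ell:=\log(3\sqrt d).$$
Put $w=1-2\theta$. In the series
$$1-h(\theta)=\sum_{j\ge1}\frac{w^{2j}}{2j(2j-1)\ln2},$$
the coefficients are positive, they sum to 1, and the first is below $3/4$. Thus
$$h(\theta)\ge1-\tfrac34w^2-\tfrac14w^4=\theta(1-\theta)(4+w^2).$$
Using $(d+k)(1-\theta)=d$ and $1/\theta=2+w/\theta\le2+32|w|$, we obtain
$$\frac\Lambda\theta\ge4d+dw^2-2\ell-32\ell|w|\ge4d-2\ell-\frac{256\,\ell^2}d\ge4r-\log r-C.\qquad∎$$

## B Proof of Theorem 2

### B.1 Lower bounds

For a set $E$ of $L$ copies, define its *overlap* $O(E)$ as $rL$ minus the number of distinct atoms it uses. We prove that $O(E)\le\omega L$, with $\omega=\frac12\log L$ in general and $\omega=2\sqrt{\log L}+1$ when $m=1$. Overlap is additive over sectors and $\omega$ increases with $L$, so we may work in one sector.

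**Step 1: splitting.** We adapt the induction used for the edges of the hypercube [17]. Suppose that $O(E)>0$. Two distinct copies $(v,b)$ and $(v',b')$ then share an atom in some row $u$, through edges $e\ne e'$. Since $b+\beta_e=b'+\beta_{e'}$, (2) gives $\lambda_e(b')>\lambda_e(b)$.

Let $E_0$ consist of the copies of level at most $\lambda_e(b)$, and let $E_1=E\setminus E_0$. Their sizes $L_0,L_1$ are positive. If $S$ atoms are used by both parts, then
$$O(E)=O(E_0)+O(E_1)+S.$$
Copies sharing an atom outside row $u$ have the same level. The $S$ atoms thus all lie in row $u$. A copy has at most one atom in that row, so $S\le\min(L_0,L_1)$.

Since $h(\theta)\ge2\theta$ on $[0,\frac12]$, we have
$$L_0\log L_0+L_1\log L_1+2\min(L_0,L_1)\le L\log L.\tag{6}$$
Induction on $L$ gives $O(E)\le\frac12L\log L$.

**Step 2: asymmetric atoms.** Let $m=1$ and fix an integer $k\ge1$. We prove by induction that
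$$O(E)\le kL+\frac{L\log L}k.\tag{7}$$
If some copy shares at most $k$ of its atoms with the others, we remove it and apply the induction hypothesis. Otherwise, split $E$ as in Step 1. Every copy then has at least $k$ shared atoms outside row $u$.

Fix $i\in\{0,1\}$. For each of the $S$ common atoms, choose a copy $\psi\in E_i$ containing it. Choose $k$ shared atoms of $\psi$ outside row $u$, and for each of them another copy $\psi'\in E$ containing it. Necessarily $\psi'\in E_i$. This gives $kS$ distinct chains
$$\text{atom in row }u,\quad\psi,\quad\text{atom},\quad\psi'.$$

Let $\delta_1,\delta_2,\delta_3$ be the unit vectors of the labels of the three incidences. We have $\delta_1\ne\delta_2$, because the two atoms differ. We have $\delta_2\ne\delta_3$, because for $m=1$ an atom and a label determine the copy.

If $\psi'$ has column $(p',1,z')$, then $u-z'=\delta_1+\delta_3-\delta_2$. No terms cancel in this sum. Hence $\psi'$ determines $\delta_2$, and it determines $\delta_1,\delta_3$ up to order. A chain is determined by $\psi'$ and its labels, so each $\psi'$ ends at most two chains.

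It follows that $S\le2\min(L_0,L_1)/k$. With (6), this proves (7). Taking $k=\max(1,\lceil\sqrt{\log L}\rceil)$ gives the claimed value of $\omega$.

**Step 3: from overlap to stability.** We follow the argument for expander matrices in [18]. Order the copies in the support of $x$ so that $|x_1|\ge|x_2|\ge\cdots$. Let $o_j$ be the number of atoms of the $j$-th copy used by earlier copies. The sum $o_1+\dots+o_l$ is the overlap of the first $l$ copies, so it is at most $\omega l$. Summation by parts gives $\sum_jo_j|x_j|\le\omega\|x\|_1$.

At each atom, the modulus of the coefficient is at least that of the first contribution minus those of the later ones. Therefore
$$\|Mx\|_1\ge\sum_j(r-2o_j)|x_j|\ge(r-2\omega)\|x\|_1.$$
This proves point 1. ∎

### B.2 Upper bounds

For shifts $\beta_1,\dots,\beta_k$, not necessarily distinct, let
$$F=\prod_{j=1}^k\big(1+t^{\beta_j}+\dots+t^{(q-1)\beta_j}\big).$$
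It has at most $q^k$ terms, and $\|F\|_1=q^k$ because its coefficients are nonnegative. Telescoping gives $\|(t^{\beta_j}-1)F\|_1\le\frac2q\|F\|_1$ for each $j$.

For $m=2$, use the shifts $2b_{1,i}$ and set $X_{(1,1)}=F$ and $X_{(1,-1)}=-F$. The $i$-th edges of these two columns end in the same row, where they contribute $c_{1,i}(t^{b_{1,i}}-t^{-b_{1,i}})F$. Hence $\|Mx\|_1\le\frac rq\|x\|_1$, with $\|x\|_0\le2q^r$.

For $m=1$, let $\bar f_p=\sum_ic_{p,i}[a_{p,i}]$ in the commutative group ring of $\mathbb C^*$. Take $(\nu_1,\nu_2)=(\bar f_2,-\bar f_1)$ if $\bar f_1\neq0$, and $(\nu_1,\nu_2)=(1,0)$ otherwise. Then $\nu_1\bar f_1+\nu_2\bar f_2=0$. In other words, $\nu$ is a nonzero real vector on at most $2r$ columns such that $\sum_{e\text{ at }u}c_e\nu(v(e))=0$ for every row $u$.

Form $F$ from the shifts of the at most $2r^2$ edges of these columns, and set $X_v=\nu(v)F$. Row $u$ of $MX$ equals
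$$\sum_{e\text{ at }u}c_e\,\nu(v(e))\,(t^{\beta_e}-1)F.$$
Hence $\|Mx\|_1\le\frac{2r}q\|x\|_1$, with $\|x\|_0\le2rq^{2r^2}$. This proves point 2. ∎
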